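# Sharp Rates for Learning Model Error with Nonlinear Hypothesis Classes in Ergodic Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Levine and Stuart proved that the excess risk and generalization error for learning model error from an ergodic trajectory of length $T$ are of order $T^{-1/2}$. Their hypothesis class is finite-dimensional and linear, and their dynamical assumption is a central limit theorem and a law of the iterated logarithm for each Hölder observable.

First, we show that this assumption alone, with no mixing rate or moment bound, gives a learning theory for every Hölder-bounded class. The rate is $T^{-\min(r,1/2)}$, up to a factor $T^{\epsilon}$ when $r\le 1/2$, where $r$ is a Kolmogorov width exponent. For $r>1/2$ the excess risk is $o(T^{-1/2})$, and we find the limit law and the exact iterated-logarithm constant of the generalization error. This covers kernel classes and smooth neural networks in every dimension. For Lorenz '63 it covers all vector fields with a given Lipschitz norm. Under a growth condition the excess risk is of order $1/T$.

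Secondly, we show that the exponent and the threshold $r=1/2$ are sharp. We also show that the rate $T^{-1/2}$ can fail for two-layer ReLU networks of bounded path norm, although it holds for them with independent data.

## 1. Introduction

### 1.1. Background and Literature Review

A hybrid model adds a learned correction to an imperfect mechanistic vector field. The training data often consist of one orbit of a deterministic system, so they are not independent and have no driving noise. We review first the learning theory for this problem, and then the uniform limit theorems on which a nonlinear theory would normally rest.

#### 1.1.1. Learning Model Error from One Trajectory

Levine and Stuart [17, Theorem 5.2] study least squares over the span of finitely many Hölder vector fields. They assume a central limit theorem (CLT) and a law of the iterated logarithm (LIL) for Hölder observables. They bound the excess risk and generalization error by $T^{-1/2}$ in probability, and by $(\log\log T/T)^{1/2}$ almost surely. Their assumption holds for the Lorenz attractor [11, 23], and related limit theorems were used earlier by Tran and Ward [22]. They suggest nonlinear classes, in particular two-layer networks [8], as a direction for further work.

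#### 1.1.2. Uniform Laws for Dependent Data

Ergodicity yields uniform laws of large numbers, but no rates [1]. The uniform rates known to us require quantitative control of dependence. Examples are:

- mixing coefficients [4, 10];
- geometric ergodicity or contraction of a Markov chain [13, 15];
- process noise [26];
- concentration inequalities for Young towers [3], used by Kühl and Gottschalk [16] for adversarial learning.

Durieu and Tusche [7] start from a CLT for regular observables, but also require moment bounds. Wells et al. [24] bound kernel embeddings of a trajectory under a mean-square hypothesis, and note that their theorem is not established for their chaotic examples. The assumption of [17] contains no rate, no moment bound and no uniformity in the observable, so these results do not apply under it.

### 1.2. Our Contributions

We make exactly the dynamical assumption of [17].

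1. We bound the excess risk and generalization error for every Hölder-bounded class. Above a complexity threshold we improve the excess risk to $o(T^{-1/2})$ and identify the asymptotics of the generalization error (Theorem 4.1).
2. We verify the threshold for kernel classes, smooth networks and Hölder balls (Proposition 4.2). For Lorenz '63, a Lipschitz bound suffices (Theorem 4.4).
3. We obtain excess risk of order $1/T$ for the linear classes of [17] and for infinite-dimensional kernel balls (Theorem 4.5).
4. We prove matching lower bounds, and show that the theorem of [17] does not extend to ReLU networks of bounded path norm (Theorem 4.6).

Several ingredients are borrowed. Testing against a Gaussian field is the device behind the Minlos–Sazonov theorem and Mitoma's tightness criterion [18]. Multiscale decomposition is standard for empirical measures; see Kloeckner [15]. Limit laws for optimal values and for misspecified least squares are classical for independent data [20, 25]. A gain from continuous-time observation is known for diffusions [19]. Our ReLU example is modeled on the hardness of parities for statistical queries [14].

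Sections 2 and 3 define the dynamics and the learning problem. Section 4 states the results, and the Appendix contains the proofs.

## 2. Dynamical Systems Setting

Consider
$$\dot x=f^\dagger(x)=f_0(x)+m^\dagger(x),\qquad f_0,\ m^\dagger\in C^1(\mathbb R^d;\mathbb R^d),$$
where $f_0$ is known and $m^\dagger$ is the model error. Let $\mathcal A$ be a compact attractor carrying an ergodic invariant probability measure $\mu$. Fix a closed ball $B$ with $\mathcal A$ in its interior. We multiply $f^\dagger$ by a smooth cutoff, supported in $B$ and equal to one near $\mathcal A$, and write $\Phi_t$ for the resulting flow. Thus $\Phi_t\mathcal A=\mathcal A$ and $\Phi_tB=B$. Probabilities refer to $x(0)\sim\mu$. Put
$$\mu_T\phi=\frac1T\int_0^T\phi(x(t))\,dt,\qquad \nu_T=\mu_T-\mu,\qquad b_T=\Big(\frac{\log\log T}{T}\Big)^{1/2},\qquad T\ge3 .$$

**Assumption 1.** There is $\kappa>0$ such that, for every Hölder $\phi:\mathcal A\to\mathbb R$ and some $\sigma(\phi)\in[0,\infty)$,
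$$\sqrt T\,\nu_T\phi\Rightarrow N(0,\sigma(\phi)^2),\qquad \limsup_{T\to\infty}\frac{\nu_T\phi}{b_T}=\kappa\,\sigma(\phi)\quad\text{a.s.}$$

The assumption is printed in [17] with $\kappa=1$. The usual normalization, which our examples satisfy, is $\kappa=\sqrt2$. Our arguments work for either.

We write $Z_T=O_*(T^{-\theta})$ if $T^\theta Z_T$ is bounded in probability and $Z_T/b_T^{2\theta}$ is bounded almost surely, as $T\to\infty$. We write $Z_T=o_*(T^{-\theta})$ if these quantities tend to zero in the respective senses.

For $s=k+\alpha$, with $k\ge 0$ an integer and $\alpha\in(0,1]$, let $\Lambda^s$ be the space of functions whose $k$-th derivatives are $\alpha$-Hölder. Thus $\Lambda^1$ is the Lipschitz space. A set is *Hölder-bounded* if it is bounded in some $\Lambda^\alpha(\mathcal A)$. The norm $\|\cdot\|_\infty$ is taken over $\mathcal A$.

Let $\Delta$ be the upper box dimension of $\mathcal A$. Let $N(h)$ be the least number of tubes $\bigcup_{|t|\le1}\Phi_t(B_h(x_i))$ that cover $\mathcal A$, where $B_h(x_i)$ is the open ball of radius $h$ about $x_i\in\mathcal A$. The *transverse dimension* is
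$$D=\limsup_{h\to0}\frac{\log N(h)}{\log(1/h)}\le\Delta\le d .$$

## 3. Statistical Learning for Ergodic Dynamical Systems

For a vector field $m$ define
$$\ell_m=|m-m^\dagger|^2,\qquad \mathcal I_T(m)=\mu_T\ell_m,\qquad \mathcal I_\infty(m)=\mu\ell_m .$$
The empirical risk $\mathcal I_T$ is computable because $m^\dagger(x(t))=\dot x(t)-f_0(x(t))$.

**Assumption 2.** The hypothesis class $\mathcal M$ is nonempty, Hölder-bounded and closed in $\|\cdot\|_\infty$.

Then $\mathcal M$ is compact. Let $\mathcal I^*=\min_{\mathcal M}\mathcal I_\infty$, and let $\mathcal M^*$ be the set of minimizers. Let $m_T\in\mathcal M$ be any measurable choice with $\mathcal I_T(m_T)\le\min_{\mathcal M}\mathcal I_T+1/T$. This tolerance allows a class that is not closed to be replaced by its closure. As in [17], the excess risk and generalization error are
$$R_T=\mathcal I_\infty(m_T)-\mathcal I^*,\qquad G_T=\mathcal I_T(m_T)-\mathcal I_\infty(m_T).$$

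For a bounded set $\mathcal F$ of Borel functions on $\mathcal A$, define the Kolmogorov widths and the *width exponent* by
$$d_n(\mathcal F)=\inf_{\dim U\le n}\ \sup_{\phi\in\mathcal F}\ \inf_{u\in U}\|\phi-u\|_\infty,\qquad w(\mathcal F)=\sup\Big\{\rho\ge0:\sup_n n^\rho d_n(\mathcal F)<\infty\Big\}.$$
Here $U$ ranges over linear spaces of bounded Borel functions. For a set of vector fields, $w$ is the exponent of the set of their components.

Fix a smooth probability density $\chi$ supported in $[0,1]$, and put $Q\phi=\int\chi(t)\,\phi\circ\Phi_t\,dt$. Our measure of complexity is
$$r(\mathcal M)=w(Q\mathcal L),\qquad \mathcal L=\{\ell_m:m\in\mathcal M\}.$$
Simpler classes have larger $r$.

## 4. Underpinning Theory

### 4.1. Learning Theory for General Hypothesis Classes

**Theorem 4.1.** *Let Assumptions 1 and 2 hold, and put $r=r(\mathcal M)$.*

*(a) For every $\theta\in(0,\frac12]$ with $\theta<r$, both $\sup_{\mathcal M}|\mathcal I_T-\mathcal I_\infty|$ and $R_T+|G_T|$ are $O_*(T^{-\theta})$.*

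*(b) If $r>\frac12$, then $\sqrt T(\mathcal I_T-\mathcal I_\infty)$ converges in distribution in $C(\mathcal M)$ to a centered Gaussian process $\mathbb G$. Moreover,*
$$R_T=o_*(T^{-1/2}),\qquad \sqrt T\,G_T\Rightarrow\min_{m\in\mathcal M^*}\mathbb G(m),$$
$$\limsup_{T\to\infty}\frac{R_T+|G_T|}{b_T}=\kappa\sup_{m\in\mathcal M^*}\sigma(\ell_m)<\infty\quad\text{a.s.}$$

The proof is in Section 6.2. It requires neither convexity nor uniqueness of the minimizer. The next result, proved in Section 6.1, gives lower bounds on $r$.

**Proposition 4.2.** *Let Assumption 2 hold.*

*(i) $r(\mathcal M)\ge w(\mathcal M)>0$.*

*(ii) If $\mathcal M$ is bounded in a Hilbert space of vector fields whose unit ball is bounded in $\Lambda^\alpha(\mathcal A)$, then $w(\mathcal M)\ge\frac12+\frac\alpha d$.*

*(iii) If $\mathcal M$ is bounded in $\Lambda^s(B)$, then $w(\mathcal M)\ge s/\Delta$. If also $f_0,m^\dagger\in C^{\lceil s\rceil}$, which is automatic for $s\le1$, then $r(\mathcal M)\ge s/D$.*

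*(iv) If $\nabla f^\dagger$ is invertible at every equilibrium in $\mathcal A$, then $D\le\Delta(1-1/d)$. If $\operatorname{div}f^\dagger<0$ on $\mathcal A$, then $\Delta<d$.*

**Remark 4.3.** By (ii), Theorem 4.1(b) holds in every dimension for bounded subsets of any reproducing kernel Hilbert space with a Hölder feature map. This includes the spaces generated by tanh or ReLU random features with bounded weights.

Next consider tanh networks of fixed depth and arbitrary widths. Suppose that the absolute row sums of the weight matrices and the output bias are bounded. By the chain rule this class is bounded in every $\Lambda^s(B)$, so $r=\infty$. □

### 4.2. Lorenz '63

**Theorem 4.4.** *Let $d=3$ and let Assumption 1 hold. Suppose that $\operatorname{div}f^\dagger<0$ on $\mathcal A$, and that $\nabla f^\dagger$ is invertible at the equilibria in $\mathcal A$. Then Theorem 4.1(b) holds for every nonempty closed class bounded in $\Lambda^1(B)$. Furthermore, the Wasserstein distance $W_1(\mu_T,\mu)$ is $O_*(T^{-1/2})$, and $\sqrt T\,W_1(\mu_T,\mu)$ converges in distribution.*

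*These hypotheses hold for the Lorenz '63 attractor with its physical measure, at the classical parameters $(10,28,8/3)$.*

The proof is in Section 6.2. The result applies to the whole Lipschitz ball, and hence to Lipschitz-constrained ReLU networks of any depth and width. For comparison, $n$ independent uniform points in a three-dimensional cube give only $W_1\asymp n^{-1/3}$; see [15].

### 4.3. Fast Rates

**Theorem 4.5.** *Let Assumption 1 hold.*

*(a) Let $X$ be a normed space of vector fields whose unit ball is Hölder-bounded with width exponent greater than $\frac12$. Let $\mathcal M$ satisfy Assumption 2 and be bounded in $X$. Suppose that, for some $c>0$ and $q\ge2$,*
$$\mathcal I_\infty(m)-\mathcal I^*\ge c\operatorname{dist}_X(m,\mathcal M^*)^q\qquad(m\in\mathcal M).$$
*Then $R_T=O_*(T^{-q/(2q-2)})$.*

*(b) Let $\mathcal M$ be a closed ball of positive radius about the origin in a Hilbert space $H$ as in Proposition 4.2(ii). If $\inf_H\mathcal I_\infty<\mathcal I^*$, then $R_T=O_*(T^{-1})$.*

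*(c) Let $\mathcal M$ be the span of Hölder fields $f_1,\dots,f_p$ that are orthonormal in $L^2(\mu)$. Let $m_T$ and $m^*$ be exact minimizers of $\mathcal I_T$ and $\mathcal I_\infty$. Let $\Sigma$ be the CLT covariance of $\varphi=(\langle m^\dagger-m^*,f_i\rangle)_{i\le p}$. Then*
$$TR_T\Rightarrow|N(0,\Sigma)|^2,\qquad \limsup_{T\to\infty}\frac{TR_T}{\log\log T}=\kappa^2\lambda_{\max}(\Sigma)\quad\text{a.s.},$$
*and the conclusions of Theorem 4.1(b) on $G_T$ hold with $\mathcal M^*=\{m^*\}$.*

The proof is in Section 6.3. After a change of basis, (c) is the setting of [17, Theorem 5.2]. The condition in (b) says that the norm constraint is active.

### 4.4. Sharpness

The path norm of a network $\sum_ic_i\max(0,\omega_i\cdot x+\vartheta_i)$ is $\sum_i|c_i|(|\omega_i|+|\vartheta_i|)$. Let $\mathcal N$ be the uniform closure on $B$ of the networks of path norm at most one. This is the unit ball of the Barron space.

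**Theorem 4.6.** *In each statement below, $\mathcal M$ satisfies Assumption 2 and $m_T$ is any admissible choice.*

*(a) For every $r\in(0,\frac12]$ there are a smooth system satisfying Assumption 1 and a class with $r(\mathcal M)=r$ such that*
$$\min(R_T,|G_T|)\ge cT^{-r}$$
*for some $c>0$, all large $T$ and all $x(0)\in\mathcal A$.*

*(b) Let Assumption 1 hold, with $\sigma(\phi)>0$ for some $\phi$, and let $\epsilon(T)\to0$. There is a class with $r(\mathcal M)=\infty$ such that*
$$\limsup_{T\to\infty}\mathbb P\big(R_T\ge\epsilon(T)T^{-1/2}\big)>0 .$$

*(c) For every $d\ge10$ there are a smooth system in $\mathbb R^d$ satisfying Assumption 1 and a class $\mathcal M\subset C\mathcal N$, for some constant $C$, such that*
$$\mathbb P\big(|G_T|\ge T^{-7/(d-3)}\big)\to1 .$$
*The uniform covering numbers of $\mathcal M$ at scale $\delta$ grow only polynomially in $1/\delta$.*

The proofs are in Sections 6.4 and 6.5.

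**Remark 4.7.** Part (a) shows that the exponent in Theorem 4.1(a) is optimal, and that Theorem 4.1(b) fails at $r=\frac12$. Part (b) shows that $o(T^{-1/2})$ cannot be improved without a growth condition, even for Lorenz '63.

With $n$ independent samples, the class in (c) has generalization error of order at most $n^{-1/2}$. So under Assumption 1, covering numbers cannot replace widths, and for $d\ge18$ the theorem of [17] fails for Barron classes. The measure in (c) is not claimed to be a physical measure. □

## 5. Conclusions

Scalar limit theorems for Hölder observables are enough for a nonlinear learning theory, and Kolmogorov widths determine its worst-case exponent. Our bounds are asymptotic, because Assumption 1 is. Stronger mixing hypotheses give finite-time bounds, and can give faster excess risk rates [10]. Our lower bounds concern empirical risk minimization. We do not determine whether the factor $T^\epsilon$ is necessary when $r\le\frac12$.

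## 6. Appendix

Constants $c,C$ may change from line to line.

### 6.1. Proof of the Width Estimates

**Lemma 6.1.** *Let $\mathcal F,\mathcal F'$ be bounded sets. Then $w(Q\mathcal F)\ge w(\mathcal F)$. The set of sums and the set of pointwise products of their elements have exponent at least $\min(w(\mathcal F),w(\mathcal F'))$.*

*Proof.* The first claim holds because $Q$ is a linear contraction. For sums, add the approximating spaces.

For products, let $0<\rho<\min(w(\mathcal F),w(\mathcal F'))$. Taking differences of successive approximations gives $\phi=\sum_{j\ge0}\phi_j$ for $\phi\in\mathcal F$. Here $\|\phi_j\|_\infty\le C2^{-j\rho}$, and $\phi_j$ lies in a fixed space of dimension at most $2^{j+1}$. Decompose $\phi'\in\mathcal F'$ in the same way. Then $\sum_{j+k\le n}\phi_j\phi'_k$ lies in a fixed space of dimension at most $C(n+1)2^n$. It differs from $\phi\phi'$ by at most $C(n+1)2^{-n\rho}$. □

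**Lemma 6.2.** *If $\mathcal F$ is bounded in $\Lambda^s(B)$, then $w(\mathcal F)\ge s/\Delta$. If also $f^\dagger\in C^{\lceil s\rceil}$, then $w(Q\mathcal F)\ge s/D$.*

*Proof.* Write $s=k+\alpha$ and fix $\epsilon>0$. Partition $\mathcal A$ into at most $Ch^{-\Delta-\epsilon}$ Borel sets of diameter at most $h$. On each, a Taylor polynomial of degree $k$ has error at most $Ch^s$. This proves the first claim.

For the second, put
$$F(t,y)=(Q\phi)(\Phi_ty)=\int\chi(u-t)\,\phi(\Phi_uy)\,du .$$
The flow is $C^{\lceil s\rceil}$, and derivatives in $t$ fall on $\chi$. Hence, for every $q$, the functions $\partial_t^qF(t,\cdot)$ are bounded in $\Lambda^s(B)$, uniformly over $|t|\le1$ and $\phi\in\mathcal F$.

Choose centers $x_i$ realizing $N(h)$, with $h$ small. On $[-1,1]\times B_h(x_i)$, replace $F$ by its Taylor polynomial of degree $k$ in $y$. The error is at most $Ch^s$. The coefficients have bounded $t$-derivatives of every order. By Jackson's theorem they lie within $C_\epsilon h^s$ of polynomials of degree $\lceil h^{-\epsilon}\rceil$. So $F$ is within $Ch^s$ of a polynomial $P_i(t,y)$ from a fixed space of dimension $Ch^{-\epsilon}$.

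Finitely many of the open sets $\Phi_t(B_h(x_i))$ cover $\mathcal A$. We can therefore choose Borel maps $i(x)$ and $t(x)$, independent of $\phi$, with $y(x):=\Phi_{-t(x)}x\in B_h(x_{i(x)})$. The function $x\mapsto P_{i(x)}(t(x),y(x))$ is within $Ch^s$ of $Q\phi$. It lies in a fixed space of dimension $CN(h)h^{-\epsilon}\le Ch^{-D-2\epsilon}$. Let $\epsilon\to0$. □

*Proof of Proposition 4.2.* Part (i) follows from Lemma 6.1, since a single function has infinite exponent, and piecewise constant approximation gives $w(\mathcal M)>0$. Part (iii) follows from Lemma 6.2, applied to the components of $\mathcal M$ and then to $\mathcal L$.

(ii) We use the Carl–Pajor inequality [2] in its dual form. If $u$ is an operator from a Hilbert space to $\ell_\infty^N$ and $1\le n\le N$, then the image of the unit ball lies within
$$C\|u\|\sqrt{\log(1+N/n)/n}$$
of a subspace of dimension at most $n$.

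Let $\pi_h:\mathcal A\to\mathcal A$ be a Borel map with at most $Ch^{-d}$ values and $|\pi_hx-x|\le h$. Take $h=n^{-1/d}$ and $h'=n^{-2/\alpha}$. For a component $\phi$ of $m\in\mathcal M$,
$$\phi=\phi\circ\pi_h+(\phi\circ\pi_{h'}-\phi\circ\pi_h)+O(n^{-2}).$$
The first term lies in a space of dimension $Cn$. The second is constant on each of the $N\le Cn^C$ level sets of $(\pi_h,\pi_{h'})$. As a function of $m$, it defines an operator into $\ell_\infty^N$ of norm at most $Ch^\alpha$. Hence $d_{Cn}\le Cn^{-1/2-\alpha/d}\sqrt{\log n}$ for $n\ge2$.

(iv) Write $f=f^\dagger$. By nondegeneracy there is a finite set $\mathcal E$ with $|f(x)|\ge c\operatorname{dist}(x,\mathcal E)$ on $\mathcal A$. If there are no equilibria, take $\mathcal E$ to be any point of $\mathcal A$. Fix $\Delta'>\Delta$. For $\rho\ge h$, an $h$-separated subset of $\{x\in\mathcal A:|f(x)|\le3\rho\}$ then has cardinality at most
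$$C\min\{h^{-\Delta'},(\rho/h)^d\}\le Ch^{-\Delta'(1-1/d)}\,\rho/h .\tag{6.1}$$

Choose $\tau\in(0,1]$ with $\|\nabla\Phi_t-I\|\le\frac12$ on $\mathcal A$ for $0\le t\le\tau$. Since $f(\Phi_tx)=\nabla\Phi_t(x)f(x)$, for $t,t'\in[0,\tau]$ we have
$$|f(\Phi_tx)|\le\tfrac32|f(x)|,\qquad |\Phi_tx-\Phi_{t'}x|\ge\tfrac12|t-t'|\,|f(x)| .$$

In the shell $\{x\in\mathcal A:\rho\le|f(x)|\le2\rho\}$, choose a maximal family $x_1,\dots,x_n$ whose arcs $\{\Phi_tx_i:0\le t\le\tau\}$ are at mutual distance at least $h$. Each arc contains at least $\tau\rho/(2h)$ points that are $h$-separated. Thus (6.1) gives $n\le Ch^{-\Delta'(1-1/d)}$.

By maximality, each $x$ in the shell satisfies $|\Phi_tx-\Phi_{t'}x_i|<h$ for some $i$ and $t,t'\in[0,\tau]$. Hence $x\in\Phi_{t'-t}(B_{Ch}(x_i))$. There are $O(\log(1/h))$ dyadic shells, and boundedly many balls of radius $Ch$ cover $\{x\in\mathcal A:|f(x)|\le h\}$. This proves the bound on $D$.

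The last claim is a weak form of known dimension bounds [12], and we include the short argument. Let $\mathcal A_h$ be the $h$-neighborhood of $\mathcal A$. There are $L>1$ and $\lambda<1$ such that, for small $h$, we have $\Phi_{-1}\mathcal A_h\subset\mathcal A_{Lh}$ and $\det\nabla\Phi_1\le\lambda$ on $\mathcal A_{Lh}$. So $\operatorname{vol}\mathcal A_h\le\lambda\operatorname{vol}\mathcal A_{Lh}$. Iteration gives $\operatorname{vol}\mathcal A_h\le Ch^\eta$ for some $\eta>0$, and hence $\Delta\le d-\eta$. □

### 6.2. Proof of the Excess Risk and Generalization Error Theorems

Assumption 1 is in force in this section.

**Lemma 6.3.** *If $H$ is a separable Hilbert space and $E:\mathcal A\to H$ is Hölder, then $\|\nu_TE\|=O_*(T^{-1/2})$.*

*Proof.* Let $W$ be a centered Gaussian field on $\mathcal A$, independent of $x(0)$, with covariance $\langle E(x),E(y)\rangle$. Its increments satisfy $\mathbb E|W(x)-W(y)|^2\le C|x-y|^{2\beta}$ for some $\beta>0$. The covering numbers of $\mathcal A$ grow polynomially, so Dudley's modulus of continuity theorem [6] gives a version with Hölder paths. Approximation by Riemann sums shows that, for fixed $x(0)$,
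$$\nu_TW\sim N(0,\|\nu_TE\|^2).$$

Apply the CLT to each path of $W$. By Fubini's theorem and dominated convergence,
$$\mathbb E_{x(0)}\,e^{-t^2T\|\nu_TE\|^2/2}=\mathbb E_W\mathbb E_{x(0)}\,e^{it\sqrt T\nu_TW}\longrightarrow\mathbb E_W\,e^{-t^2\sigma(W)^2/2}.$$
The limit tends to one as $t\to0$, because $\sigma(W)$ is finite. Hence $\sqrt T\|\nu_TE\|$ is bounded in probability.

Now put $S=\sup_{T\ge3}|\nu_TW|/b_T$. This is jointly measurable in $(x(0),W)$, since the supremum may be taken over rational $T$. For each Hölder path $W$, the LIL for $\pm W$ gives $S<\infty$ for almost every $x(0)$. By Fubini's theorem, for almost every $x(0)$ there is a finite $M=M(x(0))$ with $\mathbb P_W(S\le M)\ge\frac34$.

A centered Gaussian variable with standard deviation greater than $M$ lies in $[-M,M]$ with probability less than $0.69$. Therefore $\|\nu_TE\|/b_T\le M$ for every $T\ge3$. □

**Lemma 6.4.** *Let $\mathcal F$ be Hölder-bounded, and let $\theta\in(0,\frac12]$ satisfy $\theta<w(Q\mathcal F)$. There are $\gamma>0$ and $Z_T=O_*(T^{-\theta})$ such that*
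$$|\nu_T\phi|\le\|\phi\|_\infty^\gamma\,Z_T\qquad\text{for all }\phi\in\mathcal F,\ T\ge3 .$$

*Proof.* Invariance of $\mu$ and a shift of the time integral give $|\nu_T(\phi-Q\phi)|\le2\|\phi\|_\infty/T$. Also $\|Q\phi\|_\infty\le\|\phi\|_\infty$, and $Q\mathcal F$ is Hölder-bounded. We may thus replace $\mathcal F$ by $Q\mathcal F$. So assume that $\mathcal F$ is bounded in $\Lambda^\alpha(\mathcal A)$, and fix $\rho$ with $\theta<\rho<w(\mathcal F)$.

*Decomposition.* Choose spaces $U_j$ of dimension at most $2^j$ such that a best approximation $p_j\in U_j$ to any $\phi\in\mathcal F$ satisfies $\|\phi-p_j\|_\infty\le C2^{-j\rho}$. Note that $\|p_j\|_\infty\le2\|\phi\|_\infty$.

For a maximal $h$-separated set $\{x_i\}\subset\mathcal A$, define
$$k_i(x)=(2-|x-x_i|/h)_+,\qquad S_hg=\frac{\sum_ig(x_i)k_i}{\sum_ik_i}.$$
On $\mathcal A$ the denominator is at least one and has boundedly many nonzero terms. Therefore
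$$\|S_hg\|_\infty\le\|g\|_\infty,\qquad \operatorname{Lip}(S_hg)\le C\|g\|_\infty/h,\qquad \|S_h\phi-\phi\|_\infty\le Ch^\alpha .$$

Put $h_j=2^{-j\rho/\alpha}$, $\phi_0=S_{h_0}p_0$ and $\phi_j=S_{h_j}p_j-S_{h_{j-1}}p_{j-1}$. Then $\phi=\sum_j\phi_j$ uniformly. Each $\phi_j$ lies in a space $V_j$ of Lipschitz functions, independent of $\phi$, with $\dim V_j\le2^{j+1}$. Moreover,
$$\|\phi_j\|_\infty\le C\min(\|\phi\|_\infty,2^{-j\rho}),\qquad \operatorname{Lip}(\phi_j)\le C2^{j\rho/\alpha}.$$
The $\beta$-Hölder seminorm of $g$ is at most $(2\|g\|_\infty)^{1-\beta}\operatorname{Lip}(g)^\beta$. For small $\beta,\gamma>0$ we obtain
$$\|\phi_j\|_{\Lambda^\beta}\le C\|\phi\|_\infty^\gamma\,2^{-j\rho'},\qquad \rho':=\rho(1-\beta-\gamma-\beta/\alpha)>\theta .\tag{6.2}$$

*Passage to a Hilbert space.* John's ellipsoid theorem gives a Euclidean norm $|\cdot|_j$ on $V_j$ with
$$\|v\|_{\Lambda^\beta}\le|v|_j\le2^{(j+1)/2}\|v\|_{\Lambda^\beta}.$$
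Let $E_j(x)\in V_j$ represent evaluation at $x$ in this inner product. Then $|E_j(x)|_j\le1$ and $|E_j(x)-E_j(y)|_j\le|x-y|^\beta$. Hence $E=\bigoplus_jE_j/(j+1)$ is a Hölder map into the Hilbert sum of the $V_j$. By Lemma 6.3, $Y_T:=\|\nu_TE\|=O_*(T^{-1/2})$.

We have $\nu_T\phi_j=\langle\phi_j,\nu_TE_j\rangle_j$, and also $|\nu_T\phi_j|\le2\|\phi_j\|_\infty$. So
$$|\nu_T\phi_j|\le C\|\phi_j\|_{\Lambda^\beta}\min\{1,(j+1)2^{j/2}Y_T\}.$$
Using (6.2) and $\min(1,u)\le u^{2\theta}$, we conclude that
$$|\nu_T\phi|\le C\|\phi\|_\infty^\gamma\,Y_T^{2\theta}\sum_{j\ge0}(j+1)^{2\theta}2^{-j(\rho'-\theta)} .$$
The series converges. □

**Lemma 6.5.** *Let $\mathcal F$ be Hölder-bounded and closed, with $w(Q\mathcal F)>\frac12$. There are $\gamma>0$ and $Z_T=O_*(T^{-1/2})$ with*
$$|\nu_T\phi-\nu_T\psi|\le\|\phi-\psi\|_\infty^\gamma Z_T\qquad(\phi,\psi\in\mathcal F).\tag{6.3}$$
*The process $\sqrt T\nu_T$ converges in distribution in $C(\mathcal F)$ to a centered Gaussian process. For each nonempty $\mathcal F_0\subset\mathcal F$,*
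$$\limsup_{T\to\infty}\ \sup_{\phi\in\mathcal F_0}\frac{|\nu_T\phi|}{b_T}=\kappa\sup_{\phi\in\mathcal F_0}\sigma(\phi)<\infty\quad\text{a.s.}\tag{6.4}$$

*Proof.* Lemmas 6.1 and 6.4, applied to $\mathcal F-\mathcal F$, give (6.3). The set $\mathcal F$ is compact, so (6.3) and the Arzelà–Ascoli theorem give tightness in $C(\mathcal F)$. The finite-dimensional distributions converge to centered Gaussians by Assumption 1 and the Cramér–Wold device.

For the lower bound in (6.4), apply the LIL along a sequence on which $\sigma$ approaches its supremum. For the upper bound, apply it on a finite $\delta$-net of $\mathcal F_0$. By (6.3), passing to the net costs at most $\delta^\gamma\limsup_TZ_T/b_T$. This is almost surely finite and tends to zero with $\delta$. □

*Proof of Theorem 4.1.* For every $m^*\in\mathcal M^*$ we have $\mathcal I_T(m_T)\le\mathcal I_T(m^*)+1/T$. Equivalently,
$$R_T+G_T\le\nu_T\ell_{m^*}+1/T,\qquad G_T=\nu_T\ell_{m_T}.\tag{6.5}$$
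Thus $R_T+|G_T|\le3\sup_{\mathcal L}|\nu_T\phi|+1/T$, and Lemma 6.4 gives (a).

For (b), apply Lemma 6.5 to $\mathcal L$. The map $m\mapsto\ell_m$ is Lipschitz in $\|\cdot\|_\infty$, so we obtain the convergence in $C(\mathcal M)$.

Let $\delta_T$ be the uniform distance from $m_T$ to $\mathcal M^*$. By (a), $R_T\to0$ almost surely. Compactness of $\mathcal M$ then gives $\delta_T\to0$ almost surely.

Put $M_T=\min_{m\in\mathcal M^*}\nu_T\ell_m$. Comparing $m_T$ with a nearest point of $\mathcal M^*$ in (6.3) gives $G_T\ge M_T-C\delta_T^\gamma Z_T$. On the other hand, (6.5) gives $R_T+G_T\le M_T+1/T$. Since $R_T\ge0$,
$$R_T+|G_T-M_T|\le 2C\delta_T^\gamma Z_T+2/T=o_*(T^{-1/2}).$$
The limit law follows by continuous mapping.

Finally, for every $m^*\in\mathcal M^*$,
$$-\nu_T\ell_{m^*}\le|M_T|\le\sup_{m\in\mathcal M^*}|\nu_T\ell_m| .$$
Apply the LIL on the left, along a sequence maximizing $\sigma(\ell_{m^*})$, and apply (6.4) on the right. This identifies $\limsup_T|M_T|/b_T$. □

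*Proof of Theorem 4.4.* Proposition 4.2(iv) gives $D\le2\Delta/3<2$. Part (iii) of that proposition then gives $r(\mathcal M)\ge1/D>\frac12$.

Let $\mathcal F$ be the set of 1-Lipschitz functions on $B$ that vanish at a fixed point of $\mathcal A$. Kantorovich duality gives $W_1(\mu_T,\mu)=\sup_{\mathcal F}|\nu_T\phi|$, so Lemmas 6.2 and 6.5 prove the claims about $W_1$.

For Lorenz '63 the divergence is $-41/3$. The Jacobian determinant is $720$ at the origin and $-1440$ at the other two equilibria. Holland and Melbourne [11], building on Tucker [23], prove the CLT and LIL for Hölder observables of the Lorenz attractor. This is Assumption 1. □

### 6.3. Proof of the Fast Rates

(a) We have $\ell_m-\ell_{m'}=\langle m-m',\,m+m'-2m^\dagger\rangle$. By Lemma 6.1, the Hölder-bounded set
$$\{\langle g,\,m+m'-2m^\dagger\rangle:\|g\|_X\le1,\ m,m'\in\mathcal M\}$$
has width exponent greater than $\frac12$. Lemma 6.4 and (6.5) therefore give $Z_T=O_*(T^{-1/2})$ with
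$$R_T\le\operatorname{dist}_X(m_T,\mathcal M^*)\,Z_T+1/T\le CR_T^{1/q}Z_T+1/T .$$
Hence $R_T\le CZ_T^{q/(q-1)}+2/T$.

(b) The ball satisfies Assumption 2, by weak compactness. Let $m^*$ minimize the convex function $\mathcal I_\infty$ on it. The gradient at $m^*$ is nonzero, since $m^*$ is not a minimizer over $H$. So $m^*$ lies on the boundary, and the gradient equals $-2\lambda m^*$ with $\lambda>0$. For $\|m\|_H\le\|m^*\|_H$, convexity gives
$$\mathcal I_\infty(m)-\mathcal I^*\ge-2\lambda\langle m^*,m-m^*\rangle_H\ge\lambda\|m-m^*\|_H^2 .$$
Apply (a) with $q=2$, using Proposition 4.2(ii).

(c) Let $A_T=(\mu_T\langle f_i,f_j\rangle)_{ij}$, so that $A_T\to I$ almost surely. Since $\mu\varphi=0$, the normal equations show that $m_T-m^*$ has coefficient vector $A_T^{-1}\nu_T\varphi$ for large $T$. By orthogonality,
$$R_T=|A_T^{-1}\nu_T\varphi|^2=(1+o(1))\,|\nu_T\varphi|^2\quad\text{a.s.}$$
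The two limits follow from the CLT and from (6.4) applied to $\{c\cdot\varphi:|c|=1\}$. Expanding $\ell_{m_T}$ in these coefficients gives $G_T=\nu_T\ell_{m^*}+O_*(T^{-1})$, which proves the last claim. □

### 6.4. Proof of Theorem 4.6(a) and (b)

Let $e_1$ be a unit vector. For $|\psi|\le\frac12$, the field $m^\psi=m^\dagger+\sqrt{1+\psi}\,e_1$ has loss $1+\psi$.

(a) Take the unit-roof suspension of a hyperbolic automorphism of $\mathbb T^2$, with normalized volume $\mu$. Embed it smoothly in $\mathbb R^7$, and extend the vector field so that it attracts in the normal directions. Assumption 1 holds by the almost sure invariance principle of Denker and Philipp [5]. An $h$-net of the cross-section shows that $D\le2$.

Let $s=2r\le1$, and define
$$\mathcal M=\big\{m^\psi:\ \|\psi\|_{\Lambda^s(B)}\le\tfrac12,\ \ \mu\psi\ge\tfrac12\|\psi\|_\infty\big\}.$$
Then $\mathcal I^*=1$, and Proposition 4.2(iii) gives $r(\mathcal M)\ge r$.

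The curve $\Gamma=x([0,T])$ has length at most $CT$, and balls of radius $h$ have measure at most $Ch^3$. So the $h$-neighborhood of $\Gamma$ has measure at most $CTh^2$. This is at most $\frac14$ if $h=cT^{-1/2}$ with $c$ small. Put
$$\psi=\tfrac16h^s\big(1-2(1-\operatorname{dist}(\cdot,\Gamma)/h)_+\big).$$
Then $m^\psi\in\mathcal M$ and $\mu_T\psi=-h^s/6$.

Write $m_T=m^{\psi_T}$. For large $T$ it follows that $\mu_T\psi_T\le-h^s/12$. Consequently
$$R_T=\mu\psi_T\ge\tfrac12\|\psi_T\|_\infty\ge h^s/24,\qquad G_T=\mu_T\psi_T-\mu\psi_T\le-h^s/12 .$$
These are the required bounds. By Theorem 4.1 they also exclude $r(\mathcal M)>r$.

(b) Normalize so that $\mu\phi=0$ and $\sigma(\phi)=1$, and fix $\delta>0$ with $\delta(\|\phi\|_\infty+1)\le\frac12$. Choose times $T_k\ge3$ with
$$T_k\ge9T_{k-1},\qquad \epsilon(T_k)\le\delta4^{-k},\qquad T_k^{-1/2}<\delta4^{-k-1}.$$
Let $\mathcal M$ consist of $m^0$ and the fields $m^{\psi_k}$, where $\psi_k=\delta4^{-k}(\phi+T_k^{-1/2})$. The losses lie in a two-dimensional space, so $r(\mathcal M)=\infty$.

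At $T=T_k$, consider the event $-3\le\sqrt T\mu_T\phi\le-2$. Its probability has a positive limit. On this event, with $u=\delta4^{-k}T^{-1/2}$,
$$\mu_T\psi_k\le-u,\qquad \mu_T\psi_j\ge0\ \ (j<k),\qquad \mu_T\psi_j\ge-\tfrac34u\ \ (j>k).$$
Since $1/T<u/4$, we must have $m_T=m^{\psi_k}$. Therefore $R_T=u\ge\epsilon(T)T^{-1/2}$. □

### 6.5. Proof of Theorem 4.6(c)

We construct a process that is biased towards slowly changing hidden frequencies. A fixed observable is nearly orthogonal to most frequencies, but the learner can select the current one. Put $p=d-3\ge7$.

**Step 1: the process.** For $k\ge1$ let
$$\Omega_k=\{2^k,\dots,2^{k+1}-1\}^p,\qquad L_k=2^{kp/3},\qquad q_k=(k+1)^{-3}.$$
At each time $j\in\mathbb Z$, draw the following variables independently:

- $u_j$, uniform on $\{0,1\}^p$;
- $U_j$, uniform on $[-1,1]$;
- for each $k$, a coin with success probability $1/L_k$ and a uniform element of $\Omega_k$.

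Let $\mathcal G_j$ be generated by all draws up to time $j$. Let $\omega_{k,j}$ be the element of $\Omega_k$ drawn at the last success of coin $k$ at or before time $j$. Define
$$\xi_j=\sum_{i\ge0}2^{-i-1}u_{j-i},\qquad \beta_j=\sum_kq_k\cos(2\pi\omega_{k,j}\cdot\xi_j),\qquad v_j=\operatorname{sign}(\beta_j-U_j).$$
Then $|\beta_j|<1$, and averaging over $U_j$ gives $v_j$ the mean $\beta_j$. The sequence $a_j=(u_j,v_j)$ is a factor of an i.i.d. sequence, so it is stationary and ergodic.

Changing the $u_i$ with $i\le j-l$ changes $\xi_j$ by $O(2^{-l})$. It therefore changes $\beta_j$ by at most
$$C\sum_kq_k\min(1,2^{k-l})\le Cl^{-2}.\tag{6.6}$$

**Step 2: limit theorems for each observable.** Let $\psi$ be a Hölder function on the sequence space. This means that it varies by $O(e^{-cl})$ among sequences that agree on $[-l,l]$. Put $X_n=\psi((a_{n+j})_j)$. We claim that
$$\|\mathbb E(X_n\mid\mathcal G_0)-\mathbb EX_n\|_2\le Cn^{-3/2}.\tag{6.7}$$

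Let $n$ be large. With uniform error $O(n^{-2})$, replace $X_n$ by a bounded function $g$ of $(a_j)_{j\in I}$. Here $I\subset[n/2,2n]$ is an interval with $|I|\le C\log n$. Averaging over the $U_j$ replaces $g$ by
$$\sum_{v\in\{-1,1\}^I}g(u,v)\prod_{j\in I}\frac{1+v_j\beta_j}{2},\tag{6.8}$$
which is $\|g\|_\infty$-Lipschitz in each $\beta_j$.

The variable $F=\mathbb E(g\mid\mathcal G_0)$ is a function of the independent variables $\xi_0,\omega_{1,0},\omega_{2,0},\dots$. By the Efron–Stein inequality, its standard deviation is at most the $\ell^2$ norm of the sequence of its maximal standard deviations in the separate variables.

By (6.6), $\xi_0$ contributes at most $C|I|n^{-2}$. The variable $\omega_{k,0}$ contributes at most $C|I|q_k$, so all $k>n/2$ together contribute at most $C|I|n^{-5/2}$.

Now let $k\le n/2$ and write $\omega=\omega_{k,0}$. Fix $\xi_0$ and the other initial frequencies. Fix also all coins and frequency draws at positive times. Let $I'$ consist of those $j\in I$ for which coin $k$ has no success in $[1,j]$. Over the coins, $I'$ is nonempty with probability at most $e^{-n/(2L_k)}$.

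We have $\beta_j=\beta_j'+q_k\mathbf 1_{j\in I'}\cos(2\pi\omega\cdot\xi_j)$, where $|\beta_j'|\le1$ and $\beta_j'$ does not depend on $\omega$. Thus (6.8) equals
$$\sum_{J\subset I'}q_k^{|J|}\,g_J(u)\prod_{j\in J}\cos(2\pi\omega\cdot\xi_j),$$
where $g_J$ does not depend on $\omega$ and $|g_J|\le\|g\|_\infty$.

Let $J$ be nonempty, and put $l=\max J\ge k$. For $j\le l$ we have $\xi_j=2^{l-j}\xi_l$ modulo $\mathbb Z^p$. The product of cosines is therefore an average of the functions $e^{2\pi it\,\omega\cdot\xi_l}$ over the odd integers $t=\sum_{j\in J}\pm2^{l-j}$.

Also $\xi_l=2^{-l}(\xi_0+z)$, with $z$ uniform on $\{0,\dots,2^l-1\}^p$. For fixed odd $t$, the functions $e^{2\pi it\,\omega\cdot\xi_l}$ with $\omega\in\Omega_k$ are thus orthonormal with respect to $(u_j)_{j\ge1}$. Bessel's inequality gives
$$\Big\|\mathbb E_u\Big[g_J\prod_{j\in J}\cos(2\pi\omega\cdot\xi_j)\Big]\Big\|_{L^2(\omega)}\le\|g\|_\infty|\Omega_k|^{-1/2}=\|g\|_\infty L_k^{-3/2}.$$

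The term $J=\emptyset$ is constant in $\omega$. By Minkowski's inequality, $\omega_{k,0}$ contributes at most
$$Ce^{-n/(2L_k)}(1+q_k)^{|I|}L_k^{-3/2}.$$
The terms with $L_k\le\sqrt n$ sum to at most $n^Ce^{-\sqrt n/2}$. For the remaining terms, $k\ge c\log n$, so $q_k|I|\le C$. They sum to at most $Cn^{-3/2}$, because $L_k$ is geometric. This proves (6.7).

The norms in (6.7) are summable, and $\|X_0-\mathbb E(X_0\mid\mathcal G_n)\|_2$ decays exponentially. By Gordin's decomposition [9, Chapter 5], $X_n-\mathbb EX_n$ is the sum of a stationary ergodic $L^2$ martingale difference sequence and an $L^2$ coboundary. The coboundary contributes $o(\sqrt n)$ to the partial sums almost surely. The CLT and LIL for such martingales [9, 21] now give both limit theorems for $X_n$.

**Step 3: realization by a smooth flow.** Label the $K=2^{p+1}$ symbols bijectively by $c(a)\in\{1,\dots,K\}$, and put $\lambda=1/(4K)$. Map a sequence to $\mathbb R^{p+2}$ by
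$$\pi(a)=(\xi,y,z)=\Big(\xi_0,\ \sum_{i\ge0}\lambda^ic(a_{-i}),\ \sum_{i\ge0}\lambda^ic(a_{1+i})\Big).$$
This map is Hölder and injective, and $y\in[c(a_0),c(a_0)+\frac13]$.

If $a_1=(u,v)$ has label $c$, then $\pi(a)$ lies in the box $[0,1]^p\times[0,K+1]\times[c,c+\frac13]$, and the shift acts by
$$(\xi,y,z)\mapsto\big((\xi+u)/2,\ c+\lambda y,\ (z-c)/\lambda\big).$$
The $K$ boxes are disjoint, as are their images, and the linear parts are positive and diagonal. We can therefore shrink the boxes, move them one at a time to their targets, and expand them, keeping them disjoint throughout. By isotopy extension, these maps are restrictions of the time-one map of a smooth, compactly supported, time-periodic vector field. We may take this field to vanish at phases $\tau\in[0,\frac12]$.

Adjoin $\dot\tau=1$. For large $R$, regard $(z+R,2\pi\tau)$ as polar coordinates. This gives a smooth autonomous field near a compact invariant set $\mathcal S\subset\mathbb R^{p+3}$, on which the flow is the unit-roof suspension of the shift. Extend the field smoothly to a field $f^\dagger$ equal to $-x$ far away. Its global attractor $\mathcal A$ contains $\mathcal S$.

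Let $\mu$ be the law of $\Phi_\tau(\pi(a),0)$, with $\tau$ uniform on $[0,1)$ and independent of $a$. For Hölder $\phi$, the function $\psi(a)=\int_0^1\phi(\Phi_\tau(\pi(a),0))\,d\tau$ is Hölder. Its partial sums differ from $\int_0^T\phi(x(t))\,dt$ by $O(\|\phi\|_\infty)$. So Step 2 verifies Assumption 1.

**Step 4: the hypothesis class.** Choose $\eta\in C_c^\infty(\mathbb R^d)$ equal to $\chi_1(\tau)V(y)$ on $\mathcal S$. Here $\chi_1$ is a smooth probability density supported in $(0,\frac12)$, and $V$ is smooth and equals $v$ on $[c(u,v),c(u,v)+\frac13]$. For $\omega\in\Omega_k$ put
$$\phi_\omega=\eta\cos(2\pi\omega\cdot\xi),\qquad g_\omega=4^{-k}(\phi_\omega-\mu\phi_\omega).$$
Take $m^\dagger=e_1$, $f_0=f^\dagger-e_1$, and
$$\mathcal M=\{0\}\cup\{g_\omega e_1:\omega\in\Omega_k,\ k\ge1\}.$$
This class is closed and bounded in $\Lambda^1(B)$. Its covering numbers at scale $\delta$ are $O(\delta^{-p/2})$.

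For a smooth function $\zeta$ on $[-\varrho,\varrho]$,
$$\zeta(t)=\zeta(-\varrho)+\zeta'(-\varrho)(t+\varrho)+\int_{-\varrho}^{\varrho}\zeta''(s)(t-s)_+\,ds .$$
Hence $\cos(\omega'\cdot x+\vartheta)e_1\in C(1+|\omega'|^2)\mathcal N$ for all $\omega'\in\mathbb R^d$ and $\vartheta\in\mathbb R$. Fourier inversion of $\eta$ then gives $\phi_\omega e_1\in C4^k\mathcal N$. Therefore $\mathcal M\subset C\mathcal N$.

**Step 5: the lower bound.** The integral of $\phi_\omega$ over the $j$-th period is $Y_j=v_j\cos(2\pi\omega\cdot\xi_j)$. Condition on all the frequency sequences. Each $\xi_j$ is uniform on $[0,1]^p$, so orthogonality of the cosines gives $Y_j$ the conditional mean $\frac12q_k\mathbf 1_{\omega_{k,j}=\omega}$. In particular $\mu\phi_\omega=\frac12q_k2^{-kp}$.

By (6.6), the conditional covariances satisfy
$$|\operatorname{Cov}(Y_j,Y_{j+l})|\le C\big(l^{-2}+\min(1,2^{k-l})\big)\qquad(l\ge1).$$
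An average of $n$ consecutive $Y_j$ thus has conditional variance at most $Ck/n$.

Let $k$ be the least integer with $L_k\ge T\log T$, so that $k\asymp\log T$. With probability tending to one, $\omega_{k,j}$ equals $\omega:=\omega_{k,0}$ for all $0\le j\le T+1$. Chebyshev's inequality then gives $\nu_T\phi_\omega\ge q_k/4$ with probability tending to one. On that event,
$$\mathcal I_T(g_\omega e_1)=1-2\mu_Tg_\omega+\mu_Tg_\omega^2\le1-\tfrac12q_k4^{-k}+C16^{-k}.$$
Every $g_\omega$ has $\mu$-mean zero, so $\mathcal I_\infty\ge1$ on $\mathcal M$. It follows that
$$G_T\le-\tfrac12q_k4^{-k}+C16^{-k}+1/T .$$
Finally, $4^{-k}\asymp(T\log T)^{-6/p}$ and $q_k\asymp(\log T)^{-3}$. Since $p\ge7$, the right-hand side is at most $-T^{-7/p}$ for large $T$. □
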